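\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{%
\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}

\title{On the optimal convergence rate of proximal decomposition with
block-diagonal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spingarn's partial inverse method and its scaled version, the SPDG algorithm,
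minimize a separable convex function over a subspace by alternating blockwise
proximal steps with projections. Without smoothness or strong convexity, their
error after $N$ projections is $O(1/N)$, and the scaling affects only the
constant in this bound.

We show that scaling can change the exponent, and we determine by how much. If
the primal and dual solutions are bounded in the sup norm, an SPDG-type
algorithm that recomputes a block-diagonal scaling $O(\log N)$ times has error
$O(1/N^2)$. The convex functions are arbitrary, and the constant depends neither
on the subspace nor on the number of blocks. For solutions bounded in the
averaged $\ell_p$ norm, $2\le p\le\infty$, the error is $O(N^{-2+2/p})$. For
every $p$, this rate is optimal among deterministic methods based on scaled
projections, while the multiples of a single scaling cannot beat $1/N$. On
problems with condition number $\kappa$ and bounded solutions, a fixed relative
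accuracy costs $O(\kappa^{1/4})$ projections, although no scaling strategy
improves the worst-case linear rate.
\end{abstract}

\section*{Introduction}

Spingarn~\cite{spi} introduced the partial inverse of a maximal monotone
operator $T$ in order to compute $x$ and $u$ with
\begin{align}\label{eq:pi}
 x\in V,\quad u\in V^\perp\quad\mbox{and}\quad u\in T(x),
\end{align}
where $V$ is a given subspace. In decomposition problems, $T$ is the
subdifferential of a sum of $m$ convex functions, each depending on its own
small block of variables, and all the coupling is in $V$. Linear programs,
network flow problems and total variation models have this form. An iteration
of Spingarn's method consists of $m$ independent proximal steps and one
projection onto $V$. The projection is the only global operation.

Mahey, Oualibouch and Tao~\cite{mot} added a scaling factor to the method and
obtained the scaled proximal decomposition on the graph (SPDG) algorithm. Alves
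and Lima~\cite{al} identified it with the proximal point method for a scaled
partial inverse. They used this to improve its linear rate when $T$ is strongly
monotone and Lipschitz continuous. For gradients with condition number
$\kappa$, the reflected (Peaceman--Rachford) version contracts by the factor
$(\sqrt\kappa-1)/(\sqrt\kappa+1)$, see~\cite{gb}. Without such regularity, the
ergodic error after $N$ iterations is $O(1/N)$, see~\cite[Theorem 3.1]{la}.

The question behind this line of work is how much speed can be gained by
scaling. Many scalar, diagonal and matrix update rules have been proposed (see,
e.g., \cite{dgm,lt,zgu,qp}), and splitting methods have been combined with
barriers~\cite{lmyz,pg}. To our knowledge, the guarantees that improve on $1/N$
are of two kinds. Some assume smoothness, strong convexity or an error bound.
The others depend polynomially on the size of the problem: interior-point
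methods solve about $\sqrt m$ or $\sqrt{\dim V}$ weighted least squares
problems~\cite{ren,ls}, and width reduction methods for regression solve up to
about $m^{1/3}$ of them~\cite{ckmst,ev,akps}.

In this paper, we answer the question for arbitrary separable convex functions,
with bounds that do not depend on $m$. Suppose that the blocks have a fixed
dimension and that \eqref{eq:pi} has a solution whose components are bounded in
the averaged $\ell_p$ norm. We prove that the optimal number of
block-diagonally scaled projections needed to reach accuracy $\rho$ is
\[
 \Theta\big(\rho^{-p/(2p-2)}\big),\qquad 2\le p\le\infty .
\]
Thus scaling gains nothing in the worst case under the usual Hilbert space
hypothesis $p=2$. It improves the exponent for every $p>2$, and it turns
$1/\rho$ into $1/\sqrt\rho$ for bounded solutions. The algorithm attaining the
bound applies an anchored proximal point method to a short sequence of scaled
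partial inverses. For $p=\infty$, its scaling is the \emph{square root} of the
one an interior-point method would use.

Two earlier ideas are close to ours. Bubeck, Cohen, Lee and Li~\cite{bcll}
solve $\ell_p$ regression by a homotopy whose phases are runs of a diagonally
preconditioned first-order method; their iteration count depends on $m$. Lee,
Rao and Srivastava~\cite{lrs} combine projections with an accelerated method to
exploit the bounds available in undirected unit-capacity flow problems.

\medskip\noindent
Section~\ref{sec:pre} fixes the notation and analyzes the inner iteration.
Section~\ref{sec:up} contains the algorithm and its convergence rate.
Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:cr} lists
what remains open.

\section{Notation and basic results}\label{sec:pre}

We write $a\cdot b$ and $|a|$ for the standard dot product and Euclidean norm.
The space $\HH=(\R^d)^m$, with elements $x=(x_1,\dots,x_m)$, carries the
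\emph{averaged} inner product and norms
\[
 \inner{x}{u}=\frac1m\sum_{i=1}^m x_i\cdot u_i,\qquad
 \norm{x}_p=\Big(\frac1m\sum_{i=1}^m|x_i|^p\Big)^{1/p},\qquad
 \norm{x}_\infty=\max_i|x_i| .
\]
Note that $\norm{x}:=\norm{x}_2\le\norm{x}_p$ for $p\ge2$. The conjugate of a
convex function $\varphi$ is $\varphi^*$, and $\iota_C$ is the function equal
to $0$ on $C$ and to $+\infty$ elsewhere.

A \emph{scaling} is a block-diagonal matrix $\Gamma$ with $m$ symmetric
positive definite $d\times d$ blocks. We set
$\norm{x}_\Gamma^2=\inner{x}{\Gamma x}$. The \emph{scaled projection} of $w$
onto a subspace $V$ is
\[
 P_V^\Gamma(w)=\operatorname*{argmin}_{x\in V}\,\norm{x-w}_{\Gamma^{-1}} .
\]
If $V=\ker A$, it costs one linear system with matrix $A\Gamma A^{\top}$.

Let $P$ and $Q$ be the orthogonal projectors onto $V$ and onto its orthogonal
complement, for some inner product. The \emph{partial inverse} $T_V$ of an
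operator $T$ has graph $\{(Px+Qu,\,Qx+Pu)\mid u\in T(x)\}$. It is maximal
monotone whenever $T$ is~\cite{spi}.

\subsection{On the anchored partial inverse method}

The inner iteration is Halpern's method~\cite{hal} for the reflected resolvent
of a scaled partial inverse.

\algbox{
\begin{algorithm}\label{alg:in}{\bf Anchored SPDG iteration}\end{algorithm}
\begin{itemize}
\item[(0)] The input is a maximal monotone operator $\widetilde T$ on $\HH$, a
scaling $\Gamma$, an anchor $(\hat x,\hat u)\in\HH\times\HH$ and an integer
$n\ge1$. Put $P=P_V^\Gamma$, $w_0=\Gamma\hat u+P(\hat x-\Gamma\hat u)$ and $k=1$.
\item[(1)] Compute
$\tilde x_k=(\Gamma\widetilde T+I)^{-1}w_{k-1}$ and
$\tilde u_k=\Gamma^{-1}(w_{k-1}-\tilde x_k)$.
\item[(2)] If $k=n$, return $(\tilde x,\tilde u)=(\tilde x_n,\tilde u_n)$ and
$(x,u)=(P\tilde x,\ \tilde u-\Gamma^{-1}P\Gamma\tilde u)$. Otherwise put
\[
 w_k=\frac{1}{k+1}\,w_0+\frac{k}{k+1}\,(2P-I)(\tilde x_k-\Gamma\tilde u_k),
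\]
increase $k$ by one and return to step 1.
\end{itemize}}

Algorithm~\ref{alg:in} uses $n+2$ scaled projections, all with the same
scaling. The proof of the next result uses the known potential function for
Halpern's method (see \cite{lie,kim,pr}). What matters for us is that the
comparison point $(a,b)$ is arbitrary.

\begin{proposition}\label{pr:in}
The output of \emph{Algorithm~\ref{alg:in}} satisfies
$\tilde u\in\widetilde T(\tilde x)$, $x\in V$, $u\in V^\perp$ and, for all
$a,b\in\HH$,
\begin{align}\label{eq:in}
 \inner{\tilde x}{\tilde u}+\inner{x-\tilde x}{b}+\inner{a}{u-\tilde u}
 \le\frac{\norm{a-\hat x}_{\Gamma^{-1}}^2+\norm{b-\hat u}_\Gamma^2}{4n}.
\end{align}
\end{proposition}
\begin{proof}
For the inner product $[y,y']=\inner{y}{\Gamma^{-1}y'}$, the operator
$\Gamma\widetilde T$ is maximal monotone, and $P$ and $Q=I-P$ are the
orthogonal projectors onto $V$ and $\Gamma V^\perp$. Hence step 1 is well
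defined and the three inclusions hold. Put
\[
 z_k=P\tilde x_k+Q\Gamma\tilde u_k,\qquad
 v_k=Q\tilde x_k+P\Gamma\tilde u_k,\qquad y_k=z_k-w_0 .
\]
Then $v_k\in(\Gamma\widetilde T)_V(z_k)$, $z_k+v_k=w_{k-1}$ and
$z_k-v_k=(2P-I)(\tilde x_k-\Gamma\tilde u_k)$. Therefore $y_1=-v_1$ and
$(k+1)(y_{k+1}+v_{k+1})=k(y_k-v_k)$. With $s=(k+1)v_{k+1}+kv_k$, the last
identity can be written in the two forms
\[
 k(y_{k+1}-y_k)=-y_{k+1}-s,\qquad (k+1)(y_{k+1}-y_k)=-y_k-s .
\]
Let $E_k=k^2[v_k,v_k]+k[v_k,y_k]$. Since the partial inverse is monotone,
\begin{align*}
 0&\le k(k+1)[v_{k+1}-v_k,\,y_{k+1}-y_k]\\
  &=-(k+1)[v_{k+1},y_{k+1}+s]+k[v_k,y_k+s]=E_k-E_{k+1}.
\end{align*}
Thus $E_n\le E_1=0$. For $\zeta=Pa+Q\Gamma b$, this gives
\[
 [v_n,z_n-\zeta]\le-n[v_n,v_n]+[v_n,w_0-\zeta]
 \le\frac{[w_0-\zeta,w_0-\zeta]}{4n}.
\]
Now $[v_n,z_n]=\inner{\tilde x}{\tilde u}$ and
$[v_n,\zeta]=\inner{\tilde x-x}{b}+\inner{a}{\tilde u-u}$. Moreover,
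$w_0-\zeta=P(\hat x-a)+Q\Gamma(\hat u-b)$ is an orthogonal sum. Inequality
\eqref{eq:in} follows.
\end{proof}

\section{On the convergence rate of the rescaled SPDG algorithm}\label{sec:up}

We fix $p\in[2,\infty]$ and study \eqref{eq:pi} under these assumptions:
\begin{itemize}
\item[A1)] $V$ is a subspace of $\HH=(\R^d)^m$.
\item[A2)] $T=\partial f_1\times\dots\times\partial f_m$, where each
$f_i:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex.
\item[A3)] Problem \eqref{eq:pi} has a solution $(x^*,u^*)$ with
$\norm{x^*}_p\le R$ and $\norm{u^*}_p\le R'$, where $R,R'>0$ are known.
\end{itemize}
Thus $T=\partial f$ for $f(x)=\frac1m\sum_if_i(x_i)$, and
$f^*(u)=\frac1m\sum_if_i^*(u_i)$. The point $x^*$ minimizes $f$ over $V$, and
$f(x^*)+f^*(u^*)=0$. Let $q$ be the exponent conjugate to $p$. Given
$\rho\in(0,1]$, we look for $x\in\HH$ with
\begin{align}\label{eq:crit}
 |f(x)-f(x^*)|\le\rho RR',\qquad \min_{y\in V}\norm{x-y}_q\le\rho R .
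\end{align}
Replacing $f_i$ by $f_i(2R\,\cdot)/(4RR')$ leaves $V$ unchanged and turns the
solution into $(x^*/(2R),u^*/(2R'))$. Criterion \eqref{eq:crit} is invariant
under this change of units. We may therefore assume that $R=R'=1/2$, and the
algorithm is written for this normalization. We put
\[
 \theta=\frac{p-2}{p-1}\in[0,1],\qquad
 \sigma=1-\frac\theta2=\frac{p}{2p-2}\in\Big[\frac12,1\Big],\qquad
 \nu=16\,d^{3/2}.
\]
For $p=\infty$, we have $\theta=1$ and $\sigma=1/2$, and we read $|a|^p$ as $0$
if $|a|\le1$ and as $+\infty$ otherwise.

The algorithm uses two operations on single blocks. The first is a
\emph{smoothing}. Let $\varphi$ be proper, closed and convex on $\R^d$, let
$\varepsilon>0$, and let $\xi$ be uniformly distributed on the unit sphere of
$\R^d$. Define
\begin{align}
 \psi(x)&=\min_y\Big\{\varphi(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}
 +\frac\varepsilon2|x|^2,\label{eq:psi}\\
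 \varphi^\varepsilon(x)&=\min_{S\succ0}
 \Big\{\E\,\psi(x+S\xi)-\frac{\varepsilon}{4d}\log\det S\Big\}.\label{eq:sm}
\end{align}
The function $\psi$ is finite and strongly convex, so the minimum in
\eqref{eq:sm} is attained at a unique $S$. The expression in braces is jointly
convex in $(x,S)$, so $\varphi^\varepsilon$ is finite and convex. We call
\[
 H=d^{1/4}\varepsilon^{-1/2}S
\]
the \emph{shape} of $\varphi^\varepsilon$ at $x$. The second operation is a
\emph{clipping}. For a positive definite matrix $A$ and $x\in\R^d$, we let
$\clip_A(x)$ be any minimizer of $a\mapsto|A(a-x)|+|a|^p$.

\algbox{
\begin{algorithm}\label{alg:out}{\bf Rescaled SPDG algorithm for solving
(\ref{eq:pi})}\end{algorithm}
\begin{itemize}
\item[(0)] Put $\Gamma_0=I$, $\hat x^0=\hat u^0=0$ and $j=0$.
\item[(1)] Put $\varepsilon_j=2^{-j}$ and
$n_j=\lceil4\nu^{\theta/2}2^{\sigma j}\rceil$. Run Algorithm~\ref{alg:in} with
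the operator
$\partial f_1^{\varepsilon_j}\times\dots\times\partial f_m^{\varepsilon_j}$,
the scaling $\Gamma_j$, the anchor $(\hat x^j,\hat u^j)$ and $n=n_j$. Call its
output $(\tilde x^j,\tilde u^j)$ and $(x^j,u^j)$, and put
\[
 (\bar x^j,\bar u^j)=\sum_{l=0}^j4^l(x^l,u^l)\Big/\sum_{l=0}^j4^l .
\]
\item[(2)] Let $H_i$ be the shape of $f_i^{\varepsilon_j}$ at $\tilde x^j_i$
and let $\lambda=(\nu\varepsilon_j)^{-1/2}$. Put
\[
 \Gamma_{j+1}=\operatorname{diag}(H_1^\theta,\dots,H_m^\theta),\qquad
 \hat x^{j+1}_i=\clip_{\lambda H_i^{-1}}(\tilde x^j_i),\qquad
 \hat u^{j+1}_i=\clip_{\lambda H_i}(\tilde u^j_i).
\]
Increase $j$ by one and return to step 1.
\end{itemize}}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Apart from the scaled projections, every operation splits into $m$
independent problems whose size depends only on $d$. We assume that these are
solved exactly, and we count scaled projections.
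\item[(ii)] For $d=1$, the expectation in \eqref{eq:sm} is
$\frac12(\psi(x+S)+\psi(x-S))$. A proximal step is then a convex minimization
in the two scalars $x$ and $S$, and it also yields the shape. If in addition
$p=\infty$, clipping is the projection onto $[-1,1]$.
\item[(iii)] Formula \eqref{eq:sm} is a spherical analogue of the Gaussian
variational approximation~\cite{cb}. For indicator functions it describes the
largest inscribed ellipsoid with a given center. Applied directly to
$\psi=\iota_{[0,\infty)}$, it gives the logarithmic barrier, with $S=x$.
Newton's method for this barrier uses a scaling proportional to $x^2$, while
Algorithm~\ref{alg:out} uses one proportional to $x^\theta$.
\end{itemize}

The next proposition is the key estimate. At each point of the smoothed graph,
one matrix controls both the primal and the dual displacement, and the control
is global.

\begin{proposition}\label{pr:sm}
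Let $u\in\partial\varphi^\varepsilon(x)$, let $H$ be the shape of
$\varphi^\varepsilon$ at $x$, and let $\lambda=(\nu\varepsilon)^{-1/2}$. Then,
for all $a,b\in\R^d$,
\[
 \lambda|H^{-1}(a-x)|+\lambda|H(b-u)|\le
 \frac{\varphi(a)+\varphi^*(b)-a\cdot u-x\cdot b+x\cdot u}{\varepsilon}
 +1+\frac{|a|^2+|b|^2}{2}.
\]
\end{proposition}
\begin{proof}
Let $S$ be the minimizer in \eqref{eq:sm}, and put
\[
 \mu=\frac{\varepsilon}{4d},\qquad
 \chi(y)=\psi(y)+\psi^*(u)-u\cdot y,\qquad \bar\chi=\E\,\chi(x+S\xi).
\]
The function $\chi$ is convex with minimum value $0$, and
$\chi(x)\le\bar\chi$ by Jensen's inequality. Since
$u\in\partial\varphi^\varepsilon(x)$ and $\E\,\xi=0$, the pair $(x,S)$
minimizes
\[
 (x',S')\mapsto\E\,\chi(x'+S'\xi)-\mu\log|\det S'|
\]
over $x'\in\R^d$ and $S'\succ0$. By the polar decomposition and the orthogonal
invariance of $\xi$, it also minimizes this function over all invertible $S'$.

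Take a unit vector $e$ and a small $\tau>0$. Put $x'=x+\tau(a-x)$ and
$S'=(1-2\tau)S+\tau(a-x)e^\top$. Then
\[
 x'+S'\xi=(1-2\tau)(x+S\xi)+\tau(1+e\cdot\xi)\,a+\tau(1-e\cdot\xi)\,x
\]
is a convex combination. Hence
\[
 \E\,\chi(x'+S'\xi)\le(1-2\tau)\bar\chi+\tau\chi(a)+\tau\chi(x)
 \le\bar\chi+\tau(\chi(a)-\bar\chi).
\]
Also, $\log\det S'=\log\det S+\tau(e\cdot S^{-1}(a-x)-2d)+o(\tau)$. Using the
minimality of $(x,S)$, letting $\tau\to0$ and maximizing over $e$, we find
\begin{align}\label{eq:prim}
 \mu|S^{-1}(a-x)|\le\chi(a)-\bar\chi+2d\mu .
\end{align}
At a minimizer $a$ of $\chi$, this shows that $\bar\chi\le2d\mu$.

Now put $c=\psi^*(b)-\psi^*(u)-x\cdot(b-u)$ and $w=S(b-u)$. The Fenchel--Young
inequality gives $w\cdot\xi\le c+\chi(x+S\xi)$. Taking expectations, we get
$c+\bar\chi\ge0$. Since $\chi\ge0$, it follows that
$(w\cdot\xi)_+\le c+\bar\chi+\chi(x+S\xi)$, and so
$\E(w\cdot\xi)_+\le c+2\bar\chi$. The first coordinate of $\xi$ has
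$\E\,\xi_1^2=1/d$ and $\E\,\xi_1^4=3/(d(d+2))$. By H\"older's inequality,
$\E|\xi_1|\ge(\E\,\xi_1^2)^{3/2}(\E\,\xi_1^4)^{-1/2}\ge(3d)^{-1/2}$. As
$\E(w\cdot\xi)_+=\frac12|w|\,\E|\xi_1|$, we conclude that
\begin{align}\label{eq:dual}
 \frac{|S(b-u)|}{4\sqrt d}\le c+2\bar\chi .
\end{align}

Note that $\mu S^{-1}=\varepsilon\lambda H^{-1}$,
$S/(4\sqrt d)=\varepsilon\lambda H$ and $\bar\chi+2d\mu\le\varepsilon$. Adding
\eqref{eq:prim} and \eqref{eq:dual} therefore gives
\[
 \varepsilon\lambda\big(|H^{-1}(a-x)|+|H(b-u)|\big)
 \le\psi(a)+\psi^*(b)-a\cdot u-x\cdot b+x\cdot u+\varepsilon .
\]
Finally, the first term in \eqref{eq:psi} is at most $\varphi$ and has
conjugate $\varphi^*+\frac\varepsilon2|\cdot|^2$. Hence
$\psi\le\varphi+\frac\varepsilon2|\cdot|^2$ and
$\psi^*\le\varphi^*+\frac\varepsilon2|\cdot|^2$, which finishes the proof.
\end{proof}

Proposition~\ref{pr:sm} bounds first powers of distances, whereas
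Proposition~\ref{pr:in} requires squares. Clipping converts the former into the
latter, and this step determines the exponent $\theta$.

\begin{proposition}\label{pr:clip}
If $\hat x=\clip_A(x)$, then, for all $a\in\R^d$,
\[
 (a-\hat x)\cdot A^\theta(a-\hat x)\le4\big(|A(a-x)|+|a|^p\big).
\]
\end{proposition}
\begin{proof}
Put $\Psi(a)=|A(a-x)|+|a|^p$ and $w=a-\hat x$. We may assume that $\Psi(a)$ is
finite. Since $\Psi(\hat x)\le\Psi(a)$, the triangle inequality gives
$|Aw|\le2\Psi(a)$ and $|w|\le2\Psi(a)^{1/p}$. For $p=\infty$, the latter means
$|w|\le2$. H\"older's inequality in an eigenbasis of $A$ now yields
\[
 w\cdot A^\theta w\le|Aw|^\theta|w|^{2-\theta}
 \le4\,\Psi(a)^{\theta+(2-\theta)/p},
\]
and $\theta+(2-\theta)/p=1$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{th:up}
Assume \emph{A1)} and \emph{A2)}. Let $N$ be the number of scaled projections
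used by \emph{Algorithm~\ref{alg:out}} in the phases $j=0,\dots,J$. Then
$\bar x^J\in V$, $\bar u^J\in V^\perp$ and $N\le24\,\nu^{\theta/2}2^{\sigma J}$.
Moreover, whenever $\norm{a}_p\le1$ and $\norm{b}_p\le1$,
\begin{align}\label{eq:gap}
 \inner{\bar x^J}{b}+\inner{a}{\bar u^J}-f(a)-f^*(b)\ \le\ 8\cdot2^{-J}
 \ \le\ 8\,\nu^{1-2/p}\Big(\frac{24}{N}\Big)^{2-2/p}.
\end{align}
\end{theorem}
\begin{proof}
The inclusions follow from Proposition~\ref{pr:in}. Phase $j$ uses
$n_j+2\le7\nu^{\theta/2}2^{\sigma j}$ projections. Since $\sigma\ge1/2$ and
$7/(1-2^{-1/2})<24$, the bound on $N$ follows. It implies the second inequality
in \eqref{eq:gap}, because $1/\sigma=2-2/p$ and $\theta/(2\sigma)=1-2/p$.

For the first inequality, we may assume that $f(a)+f^*(b)$ is finite. Define
\begin{align*}
 G_j&=\inner{x^j}{b}+\inner{a}{u^j}-f(a)-f^*(b),\\
 \Delta_j&=f(a)+f^*(b)-\inner{a}{\tilde u^j}-\inner{\tilde x^j}{b}
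 +\inner{\tilde x^j}{\tilde u^j}+4\varepsilon_j,\\
 \delta_j&=\norm{a-\hat x^j}_{\Gamma_j^{-1}}^2+\norm{b-\hat u^j}_{\Gamma_j}^2 .
\end{align*}
In this notation, Proposition~\ref{pr:in} reads
\begin{align}\label{eq:rec}
 G_j+\Delta_j\le\frac{\delta_j}{4n_j}+4\varepsilon_j .
\end{align}
Let $H_i$ and $\lambda$ be as in step 2 of phase $j$. The averages over $i$ of
$|a_i|^p$, $|b_i|^p$, $|a_i|^2$ and $|b_i|^2$ are all at most $1$. Applying
Proposition~\ref{pr:clip} and then Proposition~\ref{pr:sm} in every block, we
obtain
\[
 \lambda^\theta\delta_{j+1}\le\frac4m\sum_{i=1}^m
 \Big(\lambda|H_i^{-1}(a_i-\tilde x_i^j)|+|a_i|^p
 +\lambda|H_i(b_i-\tilde u_i^j)|+|b_i|^p\Big)\le\frac{4\Delta_j}{\varepsilon_j}.
\]
In particular, $\Delta_j\ge0$. Since
$4\lambda^{-\theta}/\varepsilon_j=4\nu^{\theta/2}2^{\sigma j}\le n_{j+1}$, we
also get $\delta_{j+1}\le n_{j+1}\Delta_j$. Substituting this in \eqref{eq:rec}
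gives
\[
 4^jG_j+4^j\Delta_j\le4^{j-1}\Delta_{j-1}+4\cdot2^j\qquad\forall j\ge1 .
\]
For $j=0$, we have $\delta_0\le2$ and hence $G_0+\Delta_0\le1+4$. Summing these
inequalities and using $\Delta_J\ge0$, we find
\[
 \sum_{j=0}^J4^jG_j\le1+4(2^{J+1}-1)\le8\cdot2^J .
\]
It remains to divide by $\sum_{j=0}^J4^j\ge4^J$.
\end{proof}

In the following corollaries, all implied constants are absolute.

\begin{corollary}\label{cor:main}
Under \emph{A1)--A3)}, a point satisfying \eqref{eq:crit} can be computed with
\[
 O\big(d^{3\theta/4}\rho^{-p/(2p-2)}\big)
\]
scaled projections, which involve $O(\log(2/\rho))$ distinct scalings. For
$p=\infty$, the number of projections is $O(d^{3/4}/\sqrt\rho\,)$.
\end{corollary}
\begin{proof}
Assume $R=R'=1/2$, take $J=\lceil\log_2(32/\rho)\rceil$ and write
$\bar x=\bar x^J$. Since $u^*\in\partial f(x^*)$ and
$\inner{u^*}{\bar x-x^*}=0$, every $x\in\HH$ satisfies
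\begin{align}\label{eq:pen}
 f(x)\ge f(x^*)+\inner{u^*}{x-\bar x}\ge f(x^*)-\tfrac12\norm{x-\bar x}_q .
\end{align}
Hence $f+\norm{\cdot-\bar x}_q$ has a minimizer $x$, and finding it does not
involve $V$. By Fenchel duality and \eqref{eq:gap} with $a=x^*$,
\[
 f(x)+\norm{x-\bar x}_q=\sup_{\norm{b}_p\le1}\{\inner{\bar x}{b}-f^*(b)\}
 \le f(x^*)+\rho/4 .
\]
Together with \eqref{eq:pen}, this gives $\norm{x-\bar x}_q\le\rho/2$ and
$|f(x)-f(x^*)|\le\rho/4$, which is \eqref{eq:crit}. The counts follow from
Theorem~\ref{th:up}.
\end{proof}

The second corollary adds the regularity assumed in \cite{mot,al} and uses the
error measure of those papers.

\begin{corollary}\label{cor:kappa}
Assume \emph{A1)--A3)}. Suppose also that $T$ is $\eta$-strongly monotone and
$L$-Lipschitz continuous, and that $R'=R/\gamma$ with $\gamma=1/\sqrt{\eta L}$.
Put $\kappa=L/\eta$. Then a pair with
\[
 \norm{x^*-x}^2+\gamma^2\norm{u^*-u}^2\le\rho R^2
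\]
can be computed with $O(d^{3\theta/4}(\sqrt\kappa/\rho)^{\sigma})$ scaled
projections. For $p=\infty$, this is $O(d^{3/4}\kappa^{1/4}/\sqrt\rho\,)$.
\end{corollary}
\begin{proof}
After the change of units, $R=R'=1/2$ and $\gamma=1$, and both $\nabla f$ and
$\nabla f^*$ are $K$-Lipschitz with $K=\sqrt\kappa\ge1$. Let $x$ and $u$ be the
$\norm{\cdot}$-projections of $\bar x^J$ and $\bar u^J$ onto the ball
$\{\norm{\cdot}_p\le1/2\}$. Put $r=x-x^*$ and $s=u-u^*$. Then
\[
 \inner{\bar x^J-x^*}{r}\ge\norm{r}^2,\qquad
 \inner{\bar u^J-u^*}{s}\ge\norm{s}^2 .
\]
The points $a=x^*+s/(2K)$ and $b=u^*+r/(2K)$ are admissible in \eqref{eq:gap},
and
\[
 f(a)+f^*(b)\le\frac{\inner{u^*}{s}+\inner{x^*}{r}}{2K}
 +\frac{\norm{r}^2+\norm{s}^2}{8K}.
\]
Therefore $3(\norm{r}^2+\norm{s}^2)/(8K)\le8\cdot2^{-J}$, and it suffices to
take $J=\lceil\log_2(86K/\rho)\rceil$.
\end{proof}

The same rate holds for operators that are not subdifferentials, provided that
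the primal and dual variables are scaled jointly.

\begin{corollary}\label{cor:mon}
Let $T=T_1\times\dots\times T_m$, where the $T_i$ are arbitrary maximal
monotone operators on $\R^d$. With $O(d^{3\theta/4}\rho^{-\sigma})$ scaled
projections onto $V\times V^\perp\subset(\R^{2d})^m$, one can compute $x\in V$
and $u\in V^\perp$ such that
\[
 \inner{x-a}{u-b}\ge-\rho\qquad\mbox{whenever } b\in T(a)
 \mbox{ and }\norm{a}_p+\norm{b}_p\le1 .
\]
\end{corollary}
\begin{proof}
Consider the Fitzpatrick functions~\cite{fit}
\[
 F_i(x,u)=\sup\{x\cdot b+a\cdot u-a\cdot b\mid b\in T_i(a)\}.
\]
If $b\in T_i(a)$, then $F_i(a,b)=a\cdot b$ by monotonicity, and
$F_i^*(b,a)\le a\cdot b$ by the definition of $F_i$. In particular, $F_i$ is
proper, closed and convex. Apply Theorem~\ref{th:up} to these functions and to
$V\times V^\perp$, with $J=\lceil\log_2(4/\rho)\rceil$. We obtain
$(x',u')\in V\times V^\perp$ and $(u'',x'')\in V^\perp\times V$. Put
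$x=(x'+x'')/2$ and $u=(u'+u'')/2$. Inequality \eqref{eq:gap} at the points
$(a,b)$ and $(b,a)$ gives $\inner{x}{b}+\inner{a}{u}-\inner{a}{b}\le\rho$. This
is the claim, since $\inner{x}{u}=0$.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] For $p=2$, all the scalings equal $I$ and we recover the order
$1/\rho$ of \cite{la}. For $p>2$, the better exponent costs only
logarithmically many matrix factorizations. We have not optimized the
constants.
\item[(ii)] At a fixed accuracy, the bounds of \cite{al} and \cite{gb} grow
like $\kappa$ and $\sqrt\kappa$, respectively. For bounded solutions, the bound
of Corollary~\ref{cor:kappa} grows like $\kappa^{1/4}$.
\item[(iii)] Assumption A3) with $p=\infty$ is often known in advance. Consider
minimizing $\sum_i|(Ay-c)_i|$ over $|y_j|\le1$, where the absolute row and
column sums of $A$ are at most $1$. If $V$ is the graph of $A$, then A3) holds
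with $R=R'=1$.
\item[(iv)] Another example is the maximum flow problem in a directed graph
with $m$ arcs of unit capacity. Here $V$ expresses flow conservation away from
the source and the sink. A dual solution is given by the potential that equals
$1$ on the source side of a minimum cut, except at the source, and $0$
elsewhere. So again $R=R'=1$, and $N$ Laplacian systems give the flow value up
to an additive error $O(m/N^2)$. In particular, $m^{1/3}$ systems give the
error $O(m^{1/3})$. Kathuria, Liu and Sidford~\cite{kls} obtain this trade-off,
up to $m^{o(1)}$ factors, by solving a nonlinear flow problem in each
iteration. M\k{a}dry's method~\cite{mad} uses about $m^{3/7}$ Laplacian
systems. We claim no new running time for this problem, which can be solved in
almost linear time~\cite{chen}.
\end{itemize}

\section{On the optimality of the convergence rates}\label{sec:low}

In this section, a \emph{method with $N$ projections} is a deterministic
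procedure that knows $f$, $R$ and $R'$ and has unlimited computing power. It
learns about $V$ only through $N$ adaptively chosen queries
$(\Gamma_k,w_k)\mapsto P_V^{\Gamma_k}(w_k)$. This covers
Algorithm~\ref{alg:out}, as well as the SPDG algorithm with any relaxation,
momentum or update of the scaling based on the iterates.

We take $d=1$. The results extend to every $d$ by placing the examples in the
first coordinate of each block, with $V$ vanishing in the other coordinates. A
block-scaled projection onto such a subspace is a diagonally scaled projection.

We use a resisting oracle in the sense of Nemirovski and Yudin~\cite{ny}. It
builds a chain in which each link sets a few coordinates against many, much
like the bad graph for electrical flows in~\cite{ckmst}. Partition
$\{1,\dots,m\}$ into sets $B_0,\dots,B_N$ and fix a nonzero vector $e$
supported in $B_0$. On receiving the $k$-th query, the oracle chooses nonzero
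vectors $g_k$ and $h_k$, supported in disjoint subsets of $B_k$, such that
\begin{align}
 g_k\cdot\Gamma_l^{-1}w_l&=h_k\cdot\Gamma_l^{-1}w_l=0
 \qquad(1\le l\le k),\label{eq:lin}\\
 g_k\cdot\Gamma_k^{-1}g_k&=h_k\cdot\Gamma_k^{-1}h_k .\label{eq:bal}
\end{align}
For $t=(t_0,\dots,t_N)$, define $X(t)$ and the vectors $v_j$ by
\[
 X(t)=t_0e+\sum_{k=1}^N\big((t_{k-1}+t_k)g_k+(t_{k-1}-t_k)h_k\big)
 =\sum_{j=0}^Nt_jv_j .
\]
The vectors $v_0,\dots,v_{k-1}$ are known once $g_k$ and $h_k$ have been
chosen. The oracle answers the $k$-th query with the scaled projection of $w_k$
onto their span.

\begin{proposition}\label{pr:chain}
All $N$ answers are correct for each of the subspaces
\[
 V_0=\{X(t)\mid t_N=0\}\quad\mbox{and}\quad V_1=\{X(t)\mid t\in\R^{N+1}\}.
\]
Hence the method returns the same point for $V_0$ and for $V_1$.
\end{proposition}
\begin{proof}
The $k$-th answer lies in $V_0\subset V_1$. It suffices to show that, for
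$j\ge k$, the vector $\Gamma_k^{-1}v_j$ is orthogonal to $w_k$ and to
$v_0,\dots,v_{k-1}$. Orthogonality to $w_k$ follows from \eqref{eq:lin}, since
$v_j$ is a combination of vectors $g_l,h_l$ with $l\ge k$. For $i<k\le j$, the
supports of $v_i$ and $v_j$ are disjoint unless $(i,j)=(k-1,k)$. In that case,
\[
 v_{k-1}\cdot\Gamma_k^{-1}v_k=(g_k+h_k)\cdot\Gamma_k^{-1}(g_k-h_k)=0
\]
by \eqref{eq:bal}.
\end{proof}

The vectors $g_k$ and $h_k$ come from two elementary facts.

\begin{proposition}\label{pr:vec}
Let $E\subset\R^n$ be a subspace of dimension at least $r\ge1$. Then $E$
contains
\begin{itemize}
\item[\emph{(a)}] a vector $g\ne0$ with $|g|^2\ge r\norm{g}_\infty^2$;
\item[\emph{(b)}] a vector $h$ with $|h|^2\le n/r$, $\norm{h}_\infty=1$ and one
entry equal to $1$.
\end{itemize}
\end{proposition}
\begin{proof}
A vertex of $E\cap[-1,1]^n$ has at least $r$ entries equal to $\pm1$, which
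proves (a). For (b), let $\Pi$ be the orthogonal projector onto $E$. Its
largest diagonal entry $\Pi_{ii}$ is at least $r/n$, and it bounds the absolute
values of all the entries of $\Pi$. Let $h$ be the $i$-th column of $\Pi$
divided by $\Pi_{ii}$. Then $|h|^2=1/\Pi_{ii}$.
\end{proof}

Suppose that $|B_k|=M+3N$ for $k\ge1$, where $M\ge1$. Let $B_k'$ consist of
$2N$ indices of $B_k$ at which the diagonal of $\Gamma_k^{-1}$ is smallest, and
let $B_k''=B_k\setminus B_k'$. Condition \eqref{eq:lin} imposes at most $N$
linear equations on each vector. Choose $h_k$ on $B_k'$ by part (b) with $r=N$.
Choose $g_k$ on $B_k''$ by part (a) with $r=M$, and scale it so that
\eqref{eq:bal} holds. The weights on $B_k''$ dominate those on $B_k'$, so
\begin{align}\label{eq:gh}
 |g_k|\le|h_k|\le\sqrt2,\qquad\norm{g_k}_\infty\le|h_k|/\sqrt M,\qquad
 \norm{h_k}_\infty=1=(h_k)_{i_k}
\end{align}
for some index $i_k$. Below, $\one_B$ is the vector equal to $1$ on $B$ and to
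$0$ elsewhere.

\begin{theorem}\label{th:low}
Let $N\ge1$ and $p\in[2,\infty]$.
\begin{itemize}
\item[\emph{(a)}] There are $m\le37N^3$, polyhedral functions $f_i$ and numbers
$R,R'$ with the following property. If a method with $N$ projections achieves
\eqref{eq:crit} for every $V$ satisfying \emph{A3)}, then
\[
 \rho\ge\frac{1}{74\,N^{2-2/p}} .
\]
\item[\emph{(b)}] For methods whose scalings are all multiples of $\Gamma_1$,
the same statement holds with $m\le7N^2$ and the conclusion $\rho\ge1/(112N)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $|B_0|=2N$, $e=\one_{B_0}/(2N)$ and $M=32N^2$, so that $m\le37N^3$.
Let $f_i(x)=\iota_{[-1,1]}(x)-x$ for $i\in B_0$, and let
$f_i=\iota_{[-1,1]}$ otherwise. Choose $g_k$ and $h_k$ as in \eqref{eq:gh}.
Then $\norm{g_k}_\infty\le1/(4N)$.

For $V_1$, the pair $x^*=X(2N,\dots,2N)$, $u^*=0$ solves \eqref{eq:pi}, and
$f(x^*)=-2N/m$. For $V_0$, take
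\[
 x^*=X(N,N-1,\dots,0),\qquad u^*=\one_{\{i_1,\dots,i_N\}}-\one_{B_0}.
\]
The point $x^*$ lies in $[-1,1]^m$. It equals $1/2$ on $B_0$ and $1$ at each
$i_k$, so $u^*\in T(x^*)$. Moreover,
$u^*\cdot X(t)=\sum_k(t_{k-1}-t_k)-t_0=-t_N$, so $u^*\in V_0^\perp$. This pair
therefore solves \eqref{eq:pi}, and $f(x^*)=-N/m$.

Both problems satisfy A3) with $R=1$ and $R'=(3N/m)^{1/p}$. The method returns
the same point for both, so $2\rho RR'\ge N/m$. Thus
\[
 \rho\ge\frac16\Big(\frac{3N}{m}\Big)^{1-1/p}\ge\frac{1}{74\,N^{2-2/p}} .
\]

(b) Take $|B_0|=N$, $e=\one_{B_0}$ and $|B_k|=4N+2$ for $k\ge1$, so that
$m\le7N^2$. Keep $f_i$ as in (a) for $i\in B_0$, and let
$f_i=\iota_{[0,\infty)}$ otherwise. The scaling $\Gamma_1$ is fixed before any
answer is given. Let $B_k'$ consist of $2N+1$ indices of $B_k$ at which the
diagonal of $\Gamma_1^{-1}$ is smallest. Put $B_k''=B_k\setminus B_k'$ and
$y=\sum_k\one_{B_k''}$.

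Apply Proposition~\ref{pr:vec}(a) with $r=N$ to choose $h_k$ on $B_k'$ and
$g_k$ on $B_k''$, subject to \eqref{eq:lin} and to
\[
 h_k\cdot\one_{B_k'}=0,\qquad g_k\cdot\Gamma_1^{-1}y=0 .
\]
Scale them so that $|h_k|^2=N$ and \eqref{eq:bal} holds. Then $|g_k|\le|h_k|$,
and both vectors have sup norm at most $1$.

For each $k$, the vector $\Gamma_k^{-1}y$ is orthogonal to $V_1$. Enlarging
$V_0$ or $V_1$ by $\R y$ thus only adds $P_{\R y}^{\Gamma_k}(w_k)$ to the
$k$-th projection. We let the oracle add this known term to its answers. By
Proposition~\ref{pr:chain}, the method then returns the same point for
$V_0+\R y$ and for $V_1+\R y$.

For $V_1+\R y$, the pair $x^*=e+2\sum_kg_k+2y$, $u^*=0$ is a solution, with
value $-N/m$. For $V_0+\R y$, take $x^*=0$ and
$u^*=\sum_k(h_k-\one_{B_k'})-e$. Then $u^*\le0$ and $u^*=-1$ on $B_0$, so
$u^*\in T(0)$. Also $u^*\cdot y=0$ and $u^*\cdot X(t)=-Nt_N$. This pair is
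therefore a solution, with value $0$. Both problems satisfy A3) with $R=4$ and
$R'=2$, so $16\rho\ge N/m\ge1/(7N)$.
\end{proof}

Our last result shows that the gain in Corollary~\ref{cor:kappa} cannot be
turned into a better worst-case linear rate.

\begin{theorem}\label{th:lin}
Let $N\ge1$ and $L>\eta>0$. Put $\kappa=L/\eta$ and
$\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are $m$ and a separable $f$,
with $\nabla f$ $\eta$-strongly monotone and $L$-Lipschitz continuous, such
that the following holds. For every method with $N$ projections whose output
$x$ always lies in $V$, there is a subspace $V$ with
\[
 f(x)-f(x^*)\ge\tfrac12\,\omega^{2N}\big(f(0)-f(x^*)\big)>0 .
\]
\end{theorem}
\begin{proof}
Multiplying $f$ by a constant, we may assume that $L=1/\eta=K$, where
$K=\sqrt\kappa$. Let $M$ be a large integer, $C=2+\sqrt{KN}$ and
$\tau=2C/\sqrt M$. Take $B_0=\{1\}$, $e=\one_{B_0}$ and
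\[
 f_1(x)=\frac{x^2}{2}-x,\qquad
 f_i(x)=\frac{x^2}{2K}+\frac{K-K^{-1}}{2}\,(|x|-\tau)_+^2\quad(i>1).
\]
Choose $g_k$ and $h_k$ as in \eqref{eq:gh}, and divide both by $|h_k|$. Then
$|h_k|=1$, $c_k:=|g_k|^2\le1$ and $\norm{g_k}_\infty\le M^{-1/2}$. We compare
$\Phi(t)=mf(X(t))$ with $\Phi_0(t)=\frac12\,t\cdot At-t_0$, where $A$ is the
symmetric matrix defined by
\[
 t\cdot At=t_0^2+\sum_{k=1}^N
 \Big(K(t_{k-1}-t_k)^2+\frac{c_k}{K}(t_{k-1}+t_k)^2\Big).
\]
Both functions vanish at $0$ and are bounded below by
$\frac12t_0^2-t_0+\frac1{2K}\sum_k(t_{k-1}-t_k)^2$. Hence their minimizers,
with or without the constraint $t_N=0$, lie in $[-C,C]^{N+1}$. On this cube,
the entries of $(t_{k-1}+t_k)g_k$ are at most $\tau$ in absolute value. Also,
$0\le\frac K2x^2-f_i(x)\le K\tau|x|$ for $i>1$, and $h_k$ has at most $2N$
nonzero entries. On the cube we therefore have
\[
 |\Phi-\Phi_0|\le\delta:=2CKN\sqrt{2N}\,\tau ,
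\]
and $\delta\to0$ as $M\to\infty$, independently of the method.

Put $Z=A^{-1}$. The minimum of $\Phi_0$ is $-Z_{00}/2$, and the constraint
$t_N=0$ raises it by $Z_{0N}^2/(2Z_{NN})$. The matrix $A$ is positive definite
with nonpositive off-diagonal entries. Hence each of its principal submatrices
has an entrywise nonnegative inverse.

Let $s=(\omega^k)_{k=0}^N$. Since $c_k\le1$, $1-\omega=2/(K+1)$ and
$1+\omega=2K/(K+1)$, the $k$-th term of the sum defining $A$ contributes at
most $2s_{k-1}$ to $(As)_{k-1}$ and at most $-2s_k$ to $(As)_k$. Thus
$(As)_k\le0$ for $k\ge1$. The vector $y=(Z_{k0}/Z_{00})_k$ has $y_0=s_0$ and
$(Ay)_k=0$ for $k\ge1$. It follows that $y\ge s$, and so
$Z_{0N}\ge\omega^NZ_{00}$. In the same way, $s'=(\omega^{N-k})_{k=0}^N$
satisfies $(As')_k\le0$ for $k<N$; at $k=0$, the bound is $s_0'-2s_0'$. Hence
$Z_{0N}\ge\omega^NZ_{NN}$. We conclude that
\[
 m\Big(\min_{V_0}f-\min_{V_1}f\Big)\ge\frac{\omega^{2N}Z_{00}}{2}-2\delta,
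 \qquad
 \Big|m\Big(f(0)-\min_{V_1}f\Big)-\frac{Z_{00}}{2}\Big|\le\delta .
\]
Note that $Z_{00}\ge1/A_{00}\ge1/(K+2)$. By Proposition~\ref{pr:chain}, the
output for $V_1$ lies in $V_0$. The claim follows with $V=V_1$ once $M$ is
large enough in terms of $N$ and $K$.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] For every fixed $d$, Corollary~\ref{cor:main} and
Theorem~\ref{th:low}(a) match up to a constant factor. The lower bound holds
even if only the optimal value is sought.
\item[(ii)] By Theorem~\ref{th:low}(b), neither an adaptive scalar factor nor a
diagonal preconditioner chosen from $f$ can achieve the faster rates. The
relative weights of the blocks have to change during the run.
\item[(iii)] The ratio $\omega$ in Theorem~\ref{th:lin} is attained by the
Peaceman--Rachford iteration with the single scalar factor
$\gamma=1/\sqrt{\eta L}$, see~\cite{gb}.
\end{itemize}

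\section{Concluding remarks}\label{sec:cr}

The benefit of block-diagonal scaling in proximal decomposition is governed by
the integrability of the primal-dual solution. With bounds in the averaged
$\ell_p$ norm, the optimal rate that is uniform in the number of blocks is
$N^{-2+2/p}$. It is attained within Spingarn's partial inverse framework, with
logarithmically many changes of scaling.

Three questions are not settled here. Our lower bounds concern deterministic
methods only. We do not know the optimal dependence on the block dimension $d$.
Finally, we assumed exact subproblems, and an inexact version in the style of
\cite{la} would be needed to assess the algorithm in practice.

\begin{thebibliography}{99}\small

\bibitem{akps} D. Adil, R. Kyng, R. Peng and S. Sachdeva. Fast algorithms for
$\ell_p$-regression. arXiv:2211.03963.

\bibitem{al} M. Marques Alves and S. Costa Lima. On the convergence rate of the
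scaled proximal decomposition on the graph of a maximal monotone operator
(SPDG) algorithm. arXiv preprint, November 2017.

\bibitem{bcll} S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li. An homotopy method
for $\ell_p$ regression provably beyond self-concordance and in input-sparsity
time. \emph{STOC}, 2018.

\bibitem{cb} E. Challis and D. Barber. Gaussian Kullback--Leibler approximate
inference. \emph{J. Mach. Learn. Res.} 14, 2013.

\bibitem{chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and
S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time.
\emph{FOCS}, 2022.

\bibitem{ckmst} P. Christiano, J. A. Kelner, A. M\k{a}dry, D. A. Spielman and
S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of
maximum flow in undirected graphs. \emph{STOC}, 2011.

\bibitem{dgm} J.-P. Dussault, O. M. Gu\`eye and P. Mahey. Separable augmented
Lagrangian algorithm with multidimensional scaling for monotropic programming.
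\emph{J. Optim. Theory Appl.} 127, 2005.

\bibitem{ev} A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and
$\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

\bibitem{fit} S. Fitzpatrick. Representing monotone operators by convex
functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20, 1988.

\bibitem{gb} P. Giselsson and S. Boyd. Linear convergence and metric selection
for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}
62, 2017.

\bibitem{hal} B. Halpern. Fixed points of nonexpanding maps.
\emph{Bull. Amer. Math. Soc.} 73, 1967.

\bibitem{kls} T. Kathuria, Y. P. Liu and A. Sidford. Unit capacity maxflow in
almost $O(m^{4/3})$ time. \emph{FOCS}, 2020.

\bibitem{kim} D. Kim. Accelerated proximal point method for maximally monotone
operators. \emph{Math. Program.} 190, 2021.

\bibitem{lrs} Y. T. Lee, S. Rao and N. Srivastava. A new approach to computing
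maximum flows using electrical flows. \emph{STOC}, 2013.

\bibitem{ls} Y. T. Lee and A. Sidford. Solving linear programs with
$\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

\bibitem{lie} F. Lieder. On the convergence rate of the Halpern-iteration.
\emph{Optim. Lett.} 15, 2021.

\bibitem{la} S. Costa Lima and M. Marques Alves. An inexact Spingarn's partial
inverse method with applications to operator splitting and composite
optimization. arXiv:1610.09728.

\bibitem{lmyz} T. Lin, S. Ma, Y. Ye and S. Zhang. An ADMM-based interior-point
method for large-scale linear programming. \emph{Optim. Methods Softw.} 36,
2021.

\bibitem{lt} D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas--Rachford
and alternating direction method of multipliers: adaptive step-sizes and
convergence. \emph{Comput. Optim. Appl.} 74, 2019.

\bibitem{mad} A. M\k{a}dry. Navigating central path with electrical flows: from
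flows to matchings, and back. \emph{FOCS}, 2013.

\bibitem{mot} P. Mahey, S. Oualibouch and Pham Dinh Tao. Proximal decomposition
on the graph of a maximal monotone operator. \emph{SIAM J. Optim.} 5, 1995.

\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{pr} J. Park and E. K. Ryu. Exact optimal accelerated complexity for
fixed-point iterations. \emph{ICML}, 2022.

\bibitem{pg} G. Berk Pereira and P. J. Goulart. A unified view of operator
splitting and interior-point methods. arXiv:2611.31084.

\bibitem{ren} J. Renegar. A polynomial-time algorithm, based on Newton's
method, for linear programming. \emph{Math. Program.} 40, 1988.

\bibitem{spi} J. E. Spingarn. Partial inverse of a monotone operator.
\emph{Appl. Math. Optim.} 10, 1983.

\bibitem{zgu} W. Zhang, W. Gao and M. Udell. Operator splitting methods with
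online scaling. arXiv:2609.10732.

\bibitem{qp} Accelerating convergence of ADMM for quadratic programming through
per-constraint penalty adaptation. arXiv:2612.18827.

\end{thebibliography}

\end{document}
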